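\documentclass[letterpaper,10pt,twocolumn]{article}
\usepackage{amsmath,amssymb,enumitem,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\al}{\alpha}
\newcommand{\veps}{\varepsilon}
\newcommand{\nb}{\bar{n}}
\newcommand{\xih}{\hat{\xi}}
\newcommand{\hci}{\hat{c}_i}
\newcommand{\rhat}{\hat{r}_i}
\newcommand{\sigr}{\hat{\sigma}_i}
\newcommand{\stol}{\sigma_{\mathrm{tol}}}
\newcommand{\psih}{\hat{\psi}}
\newcommand{\psis}{\psi^{\star}}
\newcommand{\ths}{\theta^{\star}}
\newcommand{\tho}{\theta_{\circ}}
\newcommand{\T}{^{\intercal}}
\newcommand{\rms}[1]{\langle #1 \rangle_t}
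\newcommand{\tqed}{\hfill$\triangleleft$}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{An Elementary Convergence Proof for\\
Adaptive Identification via Regressor Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the adaptive scheme of Ghadieh and Broucke finds the order of a linear plant in finite time and its parameters exponentially. The hypotheses are theirs: a stable, coprime, noise-free SISO plant with a known order bound, a sufficiently rich multisine input, a large enough projection radius, and a detection threshold below an explicit bound. Our range of thresholds contains theirs. The proof rests on one polynomial formula for the steady state of the observer and one inequality for a moving parameter on a single window of excitation.
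\end{abstract}

\section{Introduction}

In this paper we revisit the continuous time identification of a linear plant whose order is known only through an upper bound. An adaptive observer \cite{KREISSEL77} of too high an order has a regressor that is not persistently exciting (PE), however rich the input \cite{KREISSEL96}; see \cite{TAO90} for the same effect in model reference control. Ghadieh and Broucke \cite{GB} use this defect to read off the order. Their scheme tries to predict each filtered output from the remaining filter states, and it learns or forgets the associated parameters according to the size of the residual. Their main theorem \cite[Proposition~13 and Theorem~14]{GB} says that, under the hypotheses recalled below, the order and the parameters are both recovered. We ask how much theory this conclusion needs.

The only proof we know is the original one; the earlier paper \cite{GB0} treats a different algorithm. The argument of \cite{GB} starts from an output matching solution of a nonminimal model \cite{KREISSEL96,GB0}. It establishes PE by spectral measures and an induction over components. It embeds each nonlinear detector in a linear time-varying system, and bounds the residual by reworking an observability Gramian estimate under output injection \cite{ZHANG15}. Barbalat's lemma handles the redundant components. Parameter convergence is then deduced from the exponential stability theorem for the gradient algorithm \cite{SASTRY89}, a converse Lyapunov theorem, and a composite Lyapunov function.

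We show that these tools can be replaced by two observations. First, in steady state the input, the output, and all observer states are combinations of the derivatives of one scalar multisine. The three facts we need about the observer come from the resulting formula \eqref{eq:key}. Second, a PE regressor bounds \emph{any} moving vector in terms of its inner product with the regressor and its speed (Lemma~\ref{lem:window}). No differential equation is involved, so the bound applies directly both to the detector, despite its projection, and to the parameter error, despite its forcing term. We invoke no result from adaptive control, and we obtain a larger threshold bound than that of \cite{GB}.

The ingredients have classical sources. The scalar signal is the partial state of polynomial system theory \cite{KAILATH80}, and counting spectral lines to prove PE goes back to \cite{BOYD86}. Lemma~\ref{lem:window} isolates the device of freezing the parameter over a window. That device is applied to the unforced gradient law in \cite[Theorem~2.16]{NARENDRA89}, as presented in \cite[Section~3.1]{JENKINS15}, and it also underlies the output injection lemma. From \cite{GB} we keep the coprimeness argument and the $\cL_2$ estimate of the redundant residuals. Our contribution is the shorter route to their theorem.

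\section{Background}

Signals are defined on $[t_0,\infty)$, $\|\cdot\|$ is the Euclidean norm, and $D := d/dt$. We write $v \simeq w$ if there are $K, \lambda > 0$ with $\|v(t) - w(t)\| \le K e^{-\lambda(t-t_0)}$ for all $t \ge t_0$. As in \cite{GB}, these constants may depend on initial conditions. Given a window length $T > 0$, the root mean square of $v$ on $[t,t+T]$ is
\begin{align*}
\rms{v} := \Big( \frac1T \int_t^{t+T} \|v(\tau)\|^2 \, d\tau \Big)^{1/2} .
\end{align*}
A bounded signal $w(t) \in \RR^q$ is \emph{PE with constants} $(b,T)$, where $b, T > 0$, if
\begin{align}\label{eq:PE}
\frac1T \int_t^{t+T} w(\tau) w\T(\tau) \, d\tau \succeq b I \,, \quad \forall\, t \ge t_0 \,.
\end{align}
Equivalently, $\rms{w\T a} \ge \sqrt{b}\, \|a\|$ for all $t \ge t_0$ and all constant $a \in \RR^q$. Every sub-vector of $w$ is then PE with the same constants. The limit of the left side of \eqref{eq:PE} as $T \to \infty$ is denoted $R[w]$.

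\subsection{Two Facts on Excitation}

A \emph{multisine} is a real signal given by a finite sum $\sum_k w_k e^{j\omega_k t}$ with distinct $\omega_k \in \RR$. A scalar multisine is \emph{sufficiently rich of order $m$} if at least $m$ of its coefficients are nonzero. The first lemma tells us how to verify PE, and the second how to use it.

\begin{lemma}\label{lem:multisine}
Let $w$ be continuous with $w \simeq \sum_k w_k e^{j\omega_k t}$, a multisine. Then $R[w]$ exists, and for $a \in \RR^q$ the following are equivalent: (i) $a \in \Ker R[w]$; (ii) $a\T w_k = 0$ for all $k$; (iii) $a\T w \simeq 0$. If they hold only for $a = 0$, then $w$ is PE. \tqed
\end{lemma}

\begin{lemma}\label{lem:window}
Let $w$ be PE with constants $(b,T)$, with $\|w\| \le M$ at all times. For $t \ge t_0$ and any continuously differentiable $x : [t,t+T] \to \RR^q$,
\begin{align}\label{eq:window}
\sqrt{b}\, \|x(t)\| \le \rms{w\T x} + M T \rms{\dot{x}} \,.
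\end{align}
\tqed
\end{lemma}

\section{Problem Statement}

The plant has transfer function $\beta(s)/\al(s)$, so its output is a solution, with arbitrary initial conditions, of
\begin{align}\label{eq:plant}
\al(D)\, y = \beta(D)\, u \,.
\end{align}
Here $\al(s) = s^n + \al_{n-1}s^{n-1} + \cdots + \al_0$ and $\beta(s) = \beta_{n-1}s^{n-1} + \cdots + \beta_0$. The scalar signals $u$ and $y$ are measured, while $n \ge 1$ and the coefficients are to be found.

\begin{assumption}\label{as:plant}
We impose the standing hypotheses of \cite{GB}.
\begin{enumerate}[label=(A\arabic*), leftmargin=*]
\item\label{as:coprime} The polynomial $\al$ is Hurwitz and has no root in common with $\beta$.
\item The designer knows an integer $\nb \ge n$. We put $p := \nb - n$.
\item\label{as:rich} The input $u = \sum_k u_k e^{j\omega_k t}$ is a multisine, sufficiently rich of order $2\nb$. \tqed
\end{enumerate}
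\end{assumption}

\begin{problem}
Prove from first principles that, under Assumption~\ref{as:plant} and the tuning conditions of \cite{GB}, the scheme of \cite{GB} recovers $n$ in finite time and the plant coefficients exponentially. \tqed
\end{problem}

\section{Overparameterized Observer}

Fix a Hurwitz polynomial $f(s) = s^{\nb} + f_{\nb-1}s^{\nb-1} + \cdots + f_0$. Let $F$ be its companion matrix, with ones on the superdiagonal and last row $-(f_0,\ldots,f_{\nb-1})$, and let $G = (0,\ldots,0,1)$. The observer has state $\xih = (\xih_1,\xih_2) \in \RR^{2\nb}$ and dynamics
\begin{align}\label{eq:observer}
\dot{\xih}_1 = F\xih_1 + G y \,, \qquad \dot{\xih}_2 = F\xih_2 + G u \,.
\end{align}
Since $f\al$ has no imaginary roots, we can define the multisine
\begin{align*}
z(t) := \sum_k \frac{u_k\, e^{j\omega_k t}}{f(j\omega_k)\al(j\omega_k)} \,,
\end{align*}
which satisfies $(f\al)(D) z = u$. Define $\xi^s = (\xi^s_1,\xi^s_2)$ by
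\begin{align*}
\xi^s_{1,i} := D^{i-1}\beta(D) z \,, \qquad \xi^s_{2,i} := D^{i-1}\al(D) z
\end{align*}
for $1 \le i \le \nb$. We identify $v \in \RR^{\nb}$ with the polynomial $\sum_i v_i s^{i-1}$. Then for every $a = (a_1,a_2) \in \RR^{\nb} \times \RR^{\nb}$,
\begin{align}\label{eq:key}
a\T \xi^s = (a_1\beta + a_2\al)(D)\, z \,.
\end{align}

In the same notation, put
\begin{align*}
\tho := (f - s^{\nb},\, 0) \,, \qquad \ths := (f - s^p\al,\, s^p\beta) \,.
\end{align*}
The vector to be estimated is $\psis := \ths - \tho$. Its two halves list the plant coefficients after $p$ zeros:
\begin{equation}\label{eq:psis}
\begin{split}
\psis_1 &= (0,\ldots,0,-\al_0,\ldots,-\al_{n-1}) \,, \\
\psis_2 &= (0,\ldots,0,\beta_0,\ldots,\beta_{n-1}) \,.
\end{split}
\end{equation}

\begin{prop}\label{prop:steady}
Under Assumption~\ref{as:plant}, every solution of \eqref{eq:plant}--\eqref{eq:observer} satisfies $\xih \simeq \xi^s$ and $y \simeq (\ths)\T\xih$. In particular, $\xih$ and $y$ are bounded. \tqed
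\end{prop}

\section{Regressor Redundancy}

For $1 \le i \le \nb+1$, let $\xih_{i:} := (\xih_{1,i},\ldots,\xih_{1,\nb},\xih_2)$ be $\xih$ with its first $i-1$ entries deleted.

\begin{definition}
A vector $c \in \RR^{2\nb-i}$ is a \emph{redundancy vector} at level $i$ if $\xih_{1,i} \simeq c\T \xih_{i+1:}$. \tqed
\end{definition}

By Proposition~\ref{prop:steady}, this notion does not depend on the initial conditions. The next result is the form of \cite[Theorem~6 and Lemma~7]{GB} that we use.

\begin{prop}\label{prop:red}
Under Assumption~\ref{as:plant}, the following hold for every solution of \eqref{eq:plant}--\eqref{eq:observer}.
\begin{enumerate}
\item[a)] The regressor $\xih_{p+1:}$ is PE.
\item[b)] Each level $i \le p$ has a redundancy vector. If $c_i^0$ is any one of them, the set of all of them is $c_i^0 + \Ker R[\xih_{i+1:}]$. \tqed
\end{enumerate}
\end{prop}

\begin{example}
The plant simulated in \cite{GB} has $\al = s^2 + 0.14 s + 0.49$, $\beta = 0.6163$, and $\nb = 4$. For $i = 1,2$, formula \eqref{eq:key} gives
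\begin{align*}
0.49\, \xi^s_{1,i} + 0.14\, \xi^s_{1,i+1} + \xi^s_{1,i+2} = 0.6163\, \xi^s_{2,i} \,.
\end{align*}
Dividing by $0.49$ yields a redundancy vector. Thus redundancy is the plant equation itself, shifted along the filter for as long as it fits. \tqed
\end{example}

\section{Adaptive Identification}

We recall the scheme of \cite{GB}. Its design parameters $m_p$, $\veps_p$, $\veps$, $\gamma_c$, $\gamma$, $\mu$, $\tau_d$, $\stol$ are positive. For each $1 \le i \le \nb$, the observer drives a redundancy detector
\begin{subequations}\label{eq:detector}
\begin{align}
\rhat &= \xih_{1,i} - \hci\T \xih_{i+1:} \\
\dot{\hat{c}}_i &= \Proj\big(\gamma_c\, \rhat\, \xih_{i+1:}\big) \\
\label{eq:sigma}
\dot{\hat{\sigma}}_i &= -\veps \sigr + \veps \rhat^2 \,.
\end{align}
\end{subequations}
Let $t_k := t_0 + k\tau_d$. On $[t_k,t_{k+1})$, the gate $\rho_i$ equals $1$ if $\sigr(t_k) > \stol$ and $0$ otherwise. With $\Lambda := I_2 \otimes \diag(\rho_1,\ldots,\rho_{\nb})$, the estimates are generated by
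\begin{subequations}\label{eq:law}
\begin{align}
e &= (\tho + \psih)\T \xih - y \\
\dot{\psih} &= -\gamma \Lambda \xih e - \mu (I - \Lambda)\psih \\
\hat{n} &= \rho_1 + \cdots + \rho_{\nb} \,.
\end{align}
\end{subequations}

Let $\cS_0$ and $\cS_1$ be the closed balls about the origin of $\RR^{2\nb-i}$ with radii $m_p$ and $(m_p^2 + \veps_p)^{1/2}$. The projection, which comes from \cite[Appendix~E]{KRSTIC95}, is $\Proj(\eta) = \eta$ for $\hci \in \cS_0$, and otherwise
\begin{align*}
\Proj(\eta) &= \eta - \kappa\, \frac{\max\{0, \hci\T\eta\}}{\|\hci\|^2}\, \hci \,, \\
\kappa &:= \min\big\{1, (\|\hci\|^2 - m_p^2)/\veps_p\big\} \,.
\end{align*}
It has the two familiar properties
\begin{align}
\label{eq:proj1}
\|\Proj(\eta)\| &\le \|\eta\| \,, \\
\label{eq:proj2}
(\hci - c)\T \Proj(\eta) &\le (\hci - c)\T \eta \,, \quad \forall\, c \in \cS_0 \,.
\end{align}
The first holds because $\Proj$ only shrinks the component of $\eta$ along $\hci$. The second holds because $(\hci - c)\T\hci \ge 0$ when $\hci \notin \cS_0$.

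Moreover, $\Proj$ is locally Lipschitz in $(\hci,\eta)$, and $\hci\T\Proj(\eta) \le 0$ outside the interior of $\cS_1$. Hence a solution $\hci$ starting in $\cS_1$ is unique, stays in $\cS_1$, and exists for all time. The equations for $\sigr$ and $\psih$ are linear with piecewise continuous data, so their solutions also exist on $[t_0,\infty)$.

\section{Main Results}

We first show that the detectors separate the levels $i \le p$ from the levels $i > p$, and then that the estimates converge. The projection radius must satisfy the following condition.

\begin{assumption}\label{as:proj}
For each $i \le p$, the ball $\cS_0$ contains a redundancy vector at level $i$. \tqed
\end{assumption}

This is \cite[Assumption~2]{GB}. There it is phrased in terms of the affine set in Proposition~\ref{prop:red}(b), formed from one particular solution of \eqref{eq:observer}.

\subsection{Correctness of the Detector}

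By Proposition~\ref{prop:red}(a), the regressors $\xih_{i:}$ with $p < i \le \nb$ are PE with a common window. Let $(b_i,T)$ be any such PE constants, and define
\begin{align}
\nonumber
M_i &:= \sup_{t \ge t_0} \|\xih_{i:}(t)\| \,, \qquad h_i := \gamma_c T M_i^2 \,, \\
\label{eq:sigstar}
\sigma^\star &:= \veps T e^{-\veps T} \min_{i > p} \frac{b_i}{(1 + h_i)^2} \,.
\end{align}
For the same constants, the threshold bound of \cite{GB} reads
\begin{align*}
\sigma_{\min} = \veps T e^{-\veps T} \min_{i > p}\, \frac{2 b_i}{M_i^2} \cdot \frac{b_i}{\big(\sqrt2 + \sqrt{2 + h_i^2}\,\big)^2} \,.
\end{align*}
Since $\xih_{i:}$ has at least two entries, the trace of \eqref{eq:PE} gives $2b_i \le M_i^2$. Therefore $\sigma_{\min} < \sigma^\star$.

\begin{prop}\label{prop:detector}
Under Assumptions~\ref{as:plant} and~\ref{as:proj}, let $\hci(t_0) \in \cS_1$ and $\sigr(t_0) \ge 0$.
\begin{enumerate}
\item[a)] For $i > p$, the residual $\rhat$ is PE, and $\sigr(t) \ge \sigma^\star$ for all $t \ge t_0 + T$.
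\item[b)] For $i \le p$, we have $\rhat \in \cL_2$ and $\sigr(t) \to 0$. \tqed
\end{enumerate}
\end{prop}

\subsection{Recovery of Order and Parameters}

Because $\sigma_{\min} < \sigma^\star$, the following theorem contains \cite[Proposition~13 and Theorem~14]{GB}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:plant} and~\ref{as:proj}, take any solution of \eqref{eq:plant}, \eqref{eq:observer}, \eqref{eq:detector}, \eqref{eq:law} with $\hci(t_0) \in \cS_1$ and $\sigr(t_0) \ge 0$ for all $i$. Let $0 < \stol < \sigma^\star$.
\begin{enumerate}
\item[a)] From some finite time $T_\rho$ on, $\rho_i = 0$ for $i \le p$ and $\rho_i = 1$ for $i > p$, so that $\hat{n} = n$.
\item[b)] The estimate $\psih$ converges to $\psis$ exponentially; that is, $\psih \simeq \psis$. \tqed
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~10 of \cite{GB} also asserts that $\rhat \to 0$ for $i \le p$. We do not need this, but it follows by the argument of \cite{TAO97}. The signals $\xih$, $\hci$ and their derivatives are bounded, so $D\rhat$ is bounded and $D(\rhat^3) = 3\rhat^2 D\rhat$ is integrable. Thus $\rhat$ has a limit, which is zero since $\rhat \in \cL_2$. \tqed
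\end{remark}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:multisine}}

Put $R := \sum_k w_k w_k^*$, where $^*$ is the conjugate transpose. Then $w w\T - R$ is a finite sum of oscillations of nonzero frequency plus an exponentially decaying term. Its integrals over all intervals are therefore bounded by a single constant $K$, so the left side of \eqref{eq:PE} is within $K/T$ of $R$ for every $t$. Hence $R[w] = R \succeq 0$, and $w$ is PE if $\Ker R = \{0\}$. Finally, $a\T R a = \sum_k |a\T w_k|^2$ is the mean square of $a\T w$. This gives (i)$\Rightarrow$(ii) and (iii)$\Rightarrow$(i), while (ii)$\Rightarrow$(iii) is immediate.

\subsection{Proof of Lemma~\ref{lem:window}}

Let $a := x(t)$. For $\tau \in [t,t+T]$, the Cauchy--Schwarz inequality gives $\|x(\tau) - a\| \le T\rms{\dot{x}}$, so
\begin{align*}
|w\T(\tau)\, a| \le |w\T(\tau)\, x(\tau)| + M T \rms{\dot{x}} \,.
\end{align*}
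Take the root mean square in $\tau$ and use $\rms{w\T a} \ge \sqrt{b}\,\|a\|$.

\subsection{Proof of Proposition~\ref{prop:steady}}

Let $y^s := (f\beta)(D) z$, so that $\al(D) y^s = \beta(D) u$. For any smooth scalar $v$, the vector $\xi = (v, Dv, \ldots, D^{\nb-1}v)$ solves $\dot{\xi} = F\xi + G f(D) v$. Taking $v = \beta(D)z$ and $v = \al(D)z$ shows that $(y^s,\xi^s)$ solves \eqref{eq:plant}--\eqref{eq:observer}. The characteristic polynomial $\al f^2$ of this cascade is Hurwitz, so $y \simeq y^s$ and $\xih \simeq \xi^s$. Since $(f - s^p\al)\beta + s^p\beta\al = f\beta$, formula \eqref{eq:key} gives $(\ths)\T\xi^s = y^s$.

\subsection{Proof of Proposition~\ref{prop:red}}

(a) A linear combination of the entries of $\xih_{p+1:}$ has the form $a\T\xih$ with $a_1 = s^p g$ and $\deg g < n$. By Lemma~\ref{lem:multisine}, it suffices to show that $a = 0$ if all coefficients of the multisine $a\T\xi^s$ vanish. In that case, \eqref{eq:key} and \ref{as:rich} show that $s^p g\beta + a_2\al$ has at least $2\nb$ distinct roots $j\omega_k$. Its degree is less than $n + \nb \le 2\nb$, so it is zero. By \ref{as:coprime}, $\al$ is coprime to $s^p\beta$, so it divides $g$. Hence $g = 0$, and then $a_2 = 0$.

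(b) Take $a_1 = s^{i-1}\al/\al_0$ and $a_2 = -s^{i-1}\beta/\al_0$. These have degree less than $\nb$ because $i \le p$. By \eqref{eq:key}, $a\T\xi^s = 0$. The first nonzero entry of $a$ is $a_{1,i} = 1$, so the negatives of the later entries form a redundancy vector. If $c_i^0$ is a redundancy vector, then $c$ is one exactly when $(c - c_i^0)\T\xih_{i+1:} \simeq 0$. By Lemma~\ref{lem:multisine}, this means $c - c_i^0 \in \Ker R[\xih_{i+1:}]$.

\subsection{Proof of Proposition~\ref{prop:detector}}

For $t \ge t' \ge t_0$, equation \eqref{eq:sigma} gives
\begin{align}\label{eq:voc}
\sigr(t) = e^{-\veps(t-t')}\sigr(t') + \veps \int_{t'}^t e^{-\veps(t-\tau)} \rhat^2 \, d\tau \,.
\end{align}
In particular, $\sigr \ge 0$ at all times.

(a) Apply Lemma~\ref{lem:window} to $w = \xih_{i:}$ and $x = (1,-\hci)$. Here $w\T x = \rhat$, $\|x\| \ge 1$, and $\|\dot{x}\| \le \gamma_c M_i |\rhat|$ by \eqref{eq:proj1}. We obtain
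\begin{align*}
\sqrt{b_i} \le (1 + h_i) \rms{\rhat} \,, \quad \forall\, t \ge t_0 \,.
\end{align*}
So the bounded signal $\rhat$ is PE. For $t \ge t_0 + T$, \eqref{eq:voc} with $t' = t - T$ yields $\sigr(t) \ge \veps T e^{-\veps T} b_i/(1+h_i)^2 \ge \sigma^\star$.

(b) Let $c \in \cS_0$ be a redundancy vector, so that $d := \xih_{1,i} - c\T\xih_{i+1:} \simeq 0$. Since $(\hci - c)\T\xih_{i+1:} = d - \rhat$, property \eqref{eq:proj2} gives
\begin{align*}
D\|\hci - c\|^2 \le 2\gamma_c \rhat (d - \rhat) \le \gamma_c (d^2 - \rhat^2) \,.
\end{align*}
Integrating shows that $\rhat \in \cL_2$. By \eqref{eq:voc}, $\limsup_{t\to\infty} \sigr(t) \le \veps\int_{t'}^\infty \rhat^2 \, d\tau$ for every $t'$, and the right side tends to zero as $t' \to \infty$.

\subsection{Proof of Theorem~\ref{thm:main}}

(a) By Proposition~\ref{prop:detector}, from some update instant $t_k$ on we have $\sigr > \stol$ for all $i > p$ and $\sigr \le \stol$ for all $i \le p$. Take $T_\rho := t_k$.

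(b) Since $\psih$ is continuous on $[t_0,T_\rho]$, it suffices to consider $t \ge T_\rho$. Let the subscript $R$ select the entries with index $i \le p$ in both halves of a vector in $\RR^{2\nb}$, and let $N$ select the others. We have $\psis_R = 0$ by \eqref{eq:psis} and $\dot{\psih}_R = -\mu\psih_R$, so $\psih_R \simeq \psis_R$.

Put $x := \psih_N - \psis_N$ and $w := \xih_N$. Then $\dot{x} = -\gamma w e$, and by Proposition~\ref{prop:steady},
\begin{align*}
d := e - w\T x = \xih_R\T\psih_R + (\ths)\T\xih - y \simeq 0 \,.
\end{align*}
Expanding $d^2$, we find
\begin{align}\label{eq:energy}
D\|x\|^2 = -2\gamma e\, w\T x = \gamma\big(d^2 - e^2 - (w\T x)^2\big) \,.
\end{align}
As a sub-vector of $\xih_{p+1:}$, the signal $w$ is PE with constants $(b,T)$ and bounded by $M$, where $b := b_{p+1}$ and $M := M_{p+1}$. Let $h := \gamma T M^2$. Lemma~\ref{lem:window} and the Cauchy--Schwarz inequality give
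\begin{align*}
b\|x(t)\|^2 &\le \big(\rms{w\T x} + h\rms{e}\big)^2 \\
&\le (1 + h^2)\big(\rms{w\T x}^2 + \rms{e}^2\big) \,.
\end{align*}
The last factor is the window average of the two squares subtracted in \eqref{eq:energy}. Integrating \eqref{eq:energy} over $[t,t+T]$ therefore yields
\begin{align*}
\|x(t+T)\|^2 \le (1 - \delta)\|x(t)\|^2 + \gamma T \rms{d}^2 \,,
\end{align*}
where $\delta := \gamma T b/(1 + h^2)$. Note that $0 < \delta \le 1/2$, because $b \le M^2$.

Choose $\lambda > 0$ so small that $e^{\lambda t} d(t)$ is bounded and $\vartheta := (1-\delta)e^{2\lambda T} < 1$. Then $W(t) := e^{2\lambda t}\|x(t)\|^2$ satisfies $W(t+T) \le \vartheta W(t) + K$ for some constant $K$ and all $t \ge T_\rho$. By induction over windows, $W$ never exceeds the larger of $K/(1-\vartheta)$ and its maximum on $[T_\rho, T_\rho + T]$. Hence $x \simeq 0$, and so $\psih \simeq \psis$.

\end{document}
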